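\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\par\noindent\textit{Remark: }}{\par}
\newenvironment{pf}{\par\noindent\textit{Proof: }}{\hfill$\Box$\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Price of Linear Codebooks on Networks with Worst-Case Bit Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
End-to-end coding against worst-case bit-flips is considered in the model of Wang and Jaggi, with one sink and known linear relays. We ask how much is lost when the codebook is also required to be linear. A standard argument shows that a linear codebook can always match the rate of any codebook while correcting half as many flips. We prove that this factor of two is tight, at all rates simultaneously. For every $\eta>0$ we construct a path network, with designed coefficients and symbols sent in a primitive normal basis, whose capacity is within $\eta$ of the {\it Hamming-type} expression of Wang and Jaggi, and whose capacity under $\F_2$-linear codebooks is within $\eta$ of their {\it Gilbert-Varshamov-type} expression. If only some positive rate is required, the loss is smaller. On every network in the model, linear codebooks then tolerate at least $13/16$ of the optimal noise level, and the constant $13/16$ is best possible.
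\end{abstract}

\section{Introduction}
A sender reaches a receiver through relays that only form linear combinations, while an adversary flips a bounded number of bits anywhere along the way. All error correction is left to the codebook used at the two ends.

Wang and Jaggi~\cite{WJ} formulated this as a coding problem in a {\it transform metric}. For a network with mincut $C$ and $E$ edges, in which a fraction $p$ of all bits may be flipped, they give a Hamming-type upper bound $1-\frac{E}{C}H(p)$ and a Gilbert-Varshamov (GV) type lower bound $1-\frac{E}{C}H(2p)$ on the rate. They also propose linear codebooks, which are cheap to encode. The relays are linear and the noise is additive, so one might expect a linear codebook to cost little in rate. We ask how much it can cost.

There are two obstacles to an answer. Firstly, one needs a converse that holds for linear codebooks and fails for others, whereas the usual sphere-packing, Plotkin and Elias-Bassalygo bounds apply to both. Secondly, the network stays fixed while the block length grows. A short nonlinear code that beats all short linear codes proves nothing, because a long linear codebook can tie its columns together arbitrarily.

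This work determines the worst-case cost. On suitably designed paths, the Hamming-type expression is the capacity and the GV-type expression is the linear capacity, up to an arbitrarily small error. On these paths the whole gap between the two expressions is the price of linearity. At any prescribed rate, linear codebooks correct only about half as many flips as the best codebooks, and no network is worse. For the largest noise level that allows some positive rate, the worst-case ratio is exactly $13/16$. The extremal networks are large and their coefficients are chosen deliberately; we do not claim a separation for random coefficients.

Our main tool is a set $A\subseteq\F_2^k$ of size at least $2^{(1-\eps)k}$ such that $A+A$ contains no linear subspace of dimension $\eps k$ or more. It is a ternary product code written in binary. We build a network on which $A$ detects every single flip, and prove a form of the subspace property that survives arbitrarily long block lengths.

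\subsection{Previous Work on Linear and Nonlinear Codes}
The bit-error model appeared in 2011 in~\cite{WJL} and was developed in~\cite{WJ}. Its metric belongs to the projective metrics of Gabidulin and Simonis~\cite{GS}; see also~\cite{RS}. Byrne~\cite{Byrne} proved Plotkin and Elias-Bassalygo bounds for such quotient metrics. For packet errors over large fields, linear codebooks meet the Singleton bound~\cite{YYN}, so linearity is free. The insufficiency theorems of~\cite{DFZ,KHEA} allow the better scheme to use nonlinear {\it relays}. In our comparison both schemes use the same linear relays.

The closest separations for codebooks come from zero-error theory. In 1993, Calderbank {\it et al.}~\cite{CFGLS} separated linear from nonlinear Sperner capacity. Guruswami and Riazanov~\cite{GR} gave Cayley graphs on large prime fields whose linear zero-error rate is at most about half of the unrestricted one. In these problems the adversary has no global budget. In 2026, Yekhanin~\cite{Yek} showed that over every field with more than two elements, nonlinear codes of Hamming distance four have a smaller leading redundancy coefficient than linear ones. There the distance is fixed and both rates tend to one. We know of no earlier separation in asymptotic rate for the transform metric.

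Several of our ingredients are borrowed. Playing ranks in two characteristics against each other on a set-intersection graph is an idea of Haemers~\cite{Hae} and Alon~\cite{Alon}, which Lubetzky and Stav~\cite{LS} applied to index coding. Lemma~\ref{lem:rank} is a version with error terms of the block form of Haemers' bound~\cite{BC}. Blasiak, Kleinberg and Lubetzky~\cite{BKL} amplified characteristic-dependent inequalities by lexicographic products; we use product codes instead. The random stopping time in Lemma~\ref{lem:local} follows the pinning arguments of~\cite{Mon,RT}.

\section{Model}\label{sec:model}
\subsection{Network model}
We use the coherent single-sink model of~\cite{WJ}. The network is acyclic and has $E$ edges and mincut $C$, with $C$ edges leaving the source and $C$ entering the sink. Each edge carries $n$ symbols of $\F_{2^m}$, each written as $m$ bits in a fixed basis. The relays apply a fixed linear network code. In binary form, the sink receives
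\[
Y=TX+\hat TZ .
\]
Here $X$ is the $Cm\times n$ codeword, $T$ is the transfer matrix, and $\hat T$ is the $Cm\times Em$ impulse response matrix. The matrix $T$ is a submatrix of $\hat T$ and is always assumed invertible. Both matrices are known at both ends. The noise $Z$ is any binary matrix with at most $t=\lfloor\tau n\rfloor$ ones, where
\[
\tau=pEm
\]
is the adversary's average budget per column.

A {\it path} is a chain of $E$ edges in which every relay multiplies by a nonzero field element. It has $C=1$, and it satisfies the further requirement of~\cite{WJ} that all $C\times C$ submatrices of $\hat T$ over $\F_{2^m}$ be invertible.

\subsection{Code model}
Logarithms are binary, $H$ is the binary entropy function, and $[x]_+=\max(x,0)$.

\noindent{\bf Rates:} A codebook $\calX$ has rate $\frac{1}{Cmn}\log|\calX|$. It is {\it good} if $Y$ always determines $X$. Let $R(p)$ be the lower limit, as $n\to\infty$, of the largest rate of a good codebook.

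\noindent{\bf Linear codebooks:} A codebook is {\it linear} if it is an $\F_2$-subspace. Define $R_\lin(p)$ like $R(p)$, using only linear codebooks. A converse for this class also covers $\F_{2^m}$-linear codebooks and cosets.

\noindent{\bf Thresholds:} Put $p^*=\sup\{p:R(p)>0\}$ and $p^*_\lin=\sup\{p:R_\lin(p)>0\}$.

\section{Motivating Example}\label{sec:example}
Take $m=1$ and a line of relays with five parallel edges in each hop. Identify $\F_2^5$ with the even-weight vectors of $\F_2^6$. The sixteen vectors of Hamming weight $4$ or $6$ span this space, so they form a union of bases $T_1,\dots,T_h$, which we regard as matrices. Let the relay after hop $j$ apply $T_{j+1}^{-1}T_j$, and let the sink apply $T_h$. The possible effects of one flip are then exactly these sixteen vectors. Producing a vector of Hamming weight $2$ takes two flips.

\noindent{\it Nonlinear codebooks:} With $e_i$ the unit vectors, any two of the six vectors $e_1+e_i$ are two flips apart. Random codewords over this alphabet are about $\frac53n$ flips apart, so a positive rate is achievable for all $\tau<5/6$.

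\noindent{\it Linear codebooks:} Each column of a random codeword is uniform on a subspace. By Lemma~\ref{lem:simplex} below, producing it takes at most $13/8$ flips on average. Hence good linear codebooks have bounded size once $\tau>13/16$.

For $13/16<\tau<5/6$, this network carries a positive rate only with nonlinear codebooks.

\section{Transform Metric}\label{sec:metric}
For $v\in\F_2^{Cm}$, the {\it weight} $w(v)$ is the least number of columns of $\hat T$ with sum $v$. The weight of a matrix is the sum of the weights of its columns, and the transform distance of~\cite{WJ} is the weight of the difference. Let $\calB(d)$ be the set of $Cm\times n$ matrices of weight at most $d$. The possible values of $\hat TZ$ form $\calB(t)$, and $\calB(t)+\calB(t)=\calB(2t)$. So $\calX$ is good exactly when $T\calX$ has minimum distance greater than $2t$.

From now on we identify $\calX$ with $T\calX$, which preserves size and linearity. For the same reason, the sink may apply a fixed invertible linear map to each column before weights are measured.

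The next lemma lets us prescribe the weights on a path. The difficulty is that each edge contributes $m$ columns to $\hat T$ at once. We use the theorem of Davenport~\cite{Dav} that $\F_{2^m}$ has a {\it primitive normal basis}, that is, an $\F_2$-basis $b_i=\beta^{2^i}$, $0\le i<m$, where $\beta$ generates the multiplicative group.

\begin{lemma}\label{lem:path}
For every $\eps\in(0,1)$ there is an $m_0(\eps)$ with the following property. Let $m\ge m_0(\eps)$ and $k\le(1-\eps)m$, and write symbols in a primitive normal basis. Then $\F_{2^m}$ has a $k$-dimensional $\F_2$-subspace $V_0$ such that, for every $F\subseteq V_0\setminus\{0\}$, some path with $E=2^m$ edges has
\[
w(v)=2\ \text{ for } v\in F,\qquad w(v)=1\ \text{ for } v\notin F\cup\{0\}.
\]
\end{lemma}
\begin{pf}
Let $m\ge3$. The residue of $2^i+2^j$ modulo $2^m-1$ determines the multiset $\{i,j\}$, as its binary expansion shows. Since $\beta$ is primitive, the ratios $b_j/b_i$ with $i\ne j$ are therefore pairwise distinct.

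Choose $V_0$ uniformly among the $k$-dimensional subspaces. Call $v\neq0$ {\it blocked} if for every $i$ there is a $j\ne i$ with $vb_j/b_i\in V_0$. In that case $V_0$ contains $m$ distinct elements of the form $vb_j/b_i$, and hence $r=\lceil\log m\rceil$ linearly independent ones. Any $r$ fixed independent vectors lie in $V_0$ with probability at most $2^{-(m-k)r}$. So some $v$ is blocked with probability at most $2^m m^{2r}2^{-\eps mr}$, which is less than $1$ for large $m$. Fix $V_0$ with no blocked element.

Call $a\ne0$ {\it admissible} if no $ab_j$ lies in $F$. Given $v\notin F\cup\{0\}$, choose $i$ such that $vb_j/b_i\notin V_0$ for all $j\ne i$. Then $a=v/b_i$ is admissible and $v=ab_i$.

List all admissible elements as $a_1,\dots,a_E$, with repetitions so that $E=2^m$. Let the relay after edge $e$ multiply by $a_e/a_{e+1}$, and let the sink multiply by $a_E$. A flip of bit $i$ on edge $e$ arrives as $a_eb_i$. So the vectors of weight $1$ are exactly those outside $F\cup\{0\}$. Finally, if $v\in F$ and $z\notin V_0$, then $v=z+(v+z)$ is a sum of two such vectors.
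\end{pf}

\begin{remark}
The same weights can be obtained with $m=1$, and hence with no choice of field basis, by using parallel edges as in Section~\ref{sec:example}. We work with paths because they meet the invertibility requirement of~\cite{WJ}.
\end{remark}

\section{Main Results}\label{sec:results}
The first theorem is the classical comparison of packing and covering. We record it as the baseline.

\begin{theorem}[Factor-Two Bound]\label{thm:base}
On every network, and for every $p$,
\[
R_\lin(p/2)\ge R(p)\qquad\text{and}\qquad 1-R_\lin(p)\le 2\big(1-R(p)\big).
\]
\end{theorem}

Our main result is that a single network makes both inequalities nearly tight.

\begin{theorem}[Hamming-Type Capacity, GV-Type Linear Capacity]\label{thm:main}
For every $\eta>0$ there is a path over some field $\F_{2^m}$, with symbols written in a primitive normal basis, such that for all $0\le p\le1/4$:
\begin{enumerate}
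\item $R(p)$ is within $\eta$ of both $[1-\tau]_+$ and $\big[1-\frac ECH(p)\big]_+$;
\item $R_\lin(p)$ is within $\eta$ of both $[1-2\tau]_+$ and $\big[1-\frac ECH(2p)\big]_+$.
\end{enumerate}
\end{theorem}

Thus, at any fixed rate in $(0,1)$, the ratio between the noise levels tolerated by linear and by arbitrary codebooks tends to $1/2$ as $\eta\to0$. Beyond $\tau=1/2$ the linear capacity is at most $\eta$. The next theorem shows that it nevertheless stays positive much longer.

\begin{theorem}[Zero-Rate Threshold]\label{thm:zero}
On every network, $p^*_\lin\ge\frac{13}{16}\,p^*$. For every $\eta>0$ there is a path, with symbols written in a primitive normal basis, on which $p^*_\lin\le\big(\frac{13}{16}+\eta\big)p^*$.
\end{theorem}

\begin{remark}
Our proofs use none of the bounds in~\cite{WJ}. In particular, the Hamming-type expression is not an upper bound on every path. With $m=1$ and $p=1/(8E)$, the metric is the Hamming metric and $R(p)\ge1-H(1/4)$, while $1-EH(p)<0$ for $E>32$.
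\end{remark}

\section{Converse}\label{sec:converse}
Section~\ref{sec:net} defines the network for Theorem~\ref{thm:main}. Sections~\ref{sec:rank} and~\ref{sec:local} study linear subspaces within one column, and Section~\ref{sec:global} passes to $n$ columns. Section~\ref{sec:plotkin} contains the converses needed for Theorem~\ref{thm:zero}.

\subsection{The Network}\label{sec:net}
Fix $0<\eps\le1/10$. Put $\kappa=1+\ln(2/\eps)$ and $\gamma=\eps/(4\kappa)$. Choose positive integers $g$ and $L$ with
\begin{equation}\label{eq:gL}
(1-\gamma)^g\le\eps/3,\qquad g/L\le\eps/3 .
\end{equation}
For an integer $u\ge5$, let $\Omega$ be the family of $3$-subsets of $\{1,\dots,u\}$. Let $N=\binom u3$ and $s=\lceil u\ln(2/\eps)\rceil$, so that
\begin{equation}\label{eq:s}
(1-1/u)^s\le\eps/2,\qquad s\le\kappa u .
\end{equation}
Fix $u$ large enough that
\begin{equation}\label{eq:u}
s(u+1)/N\le\eps/2,\qquad gL\le\eps^2N^{s-1}.
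\end{equation}
Let $P=\Omega^s$. For an integer $\ell$, put $k=\ell N^s$ and $m=\lceil k/(1-\eps)\rceil$. Fix $\ell$ large enough that
\begin{equation}\label{eq:l}
\ell\ge4/\eps,\qquad 2^{-\gamma\ell}\le\eps/3,\qquad m\ge m_0(\eps),\qquad \log(em)\le\eps m .
\end{equation}
Then $(1-2\eps)m\le k\le(1-\eps)m$. Identify the subspace $V_0$ of Lemma~\ref{lem:path} linearly with $(\F_2^\ell)^P$. A vector $v\in V_0$ thus has one $\ell$-bit block $v_x$ for each $x\in P$.

\noindent{\bf Tests:} For $i\in\Omega$ let $J(i)=\{j\in\Omega:|i\cap j|\in\{0,2\}\}$. A {\it test} is a pair $\theta=(x,r)$ with $x\in P$ and $1\le r\le s$. Let $J(\theta)\subseteq P$ consist of the points obtained from $x$ by replacing $x_r$ with a member of $J(x_r)$. Note that $|J(\theta)|\le N$. A vector $v\in V_0$ {\it fails} $\theta$ if it vanishes on $J(\theta)$ and $v_x\ne0$.

\begin{lemma}\label{lem:A}
There is a set $A\subseteq V_0$ with $|A|\ge2^{(1-\eps)k}$ such that no element of $A+A$ fails any test.
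\end{lemma}
\begin{pf}
Consider the matrix $(|i\cap j|-1)_{i,j\in\Omega}$ over $\F_3$. It is a Gram matrix of vectors of length $u$ minus the all-ones matrix, so its rank is at most $u+1$. Its diagonal entries are nonzero, and its entries with $|i\cap j|=1$ are zero. So its kernel $\calK$ has dimension at least $N-u-1$, and symbol $i$ of a word of $\calK$ is determined by the symbols in $J(i)$.

By~\eqref{eq:u}, the product code $\calK^{\otimes s}\subseteq\F_3^P$ has dimension at least $(N-u-1)^s\ge(1-\eps/2)N^s$. Its words restrict to words of $\calK$ on every axis-parallel line. Hence, for every test $\theta=(x,r)$, the symbol at $x$ is determined by the symbols on $J(\theta)$.

Let $\ell'=\lfloor\ell/\log3\rfloor$ and fix any injection $\phi:\F_3^{\ell'}\to\F_2^\ell$. Define
\[
A=\Big\{\big(\phi(c_1(x),\dots,c_{\ell'}(x))\big)_{x\in P}\ :\ c_1,\dots,c_{\ell'}\in\calK^{\otimes s}\Big\}.
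\]
Then $\log|A|\ge(\ell-2)(1-\eps/2)N^s\ge(1-\eps)k$. If $a,a'\in A$ and $a+a'$ vanishes on $J(\theta)$, then the underlying ternary words agree on $J(\theta)$. They therefore agree at $x$, and $a_x+a'_x=0$.
\end{pf}

Our network is the path given by Lemma~\ref{lem:path} for $F=(A+A)\setminus\{0\}$.

\subsection{A Rank Inequality in Characteristic Two}\label{sec:rank}
The ternary code satisfies all the dependencies above with little redundancy. We now show that a binary subspace cannot.

Let $U$ be a subspace of a direct sum of finite-dimensional $\F_2$-spaces. For sets $I,I'$ of summands, let $h(I)$ be the dimension of the projection of $U$ onto $I$. Let $h(I\mid I')$ be the dimension of the projection onto $I$ of $\{v\in U:v\text{ vanishes on }I'\}$.

\begin{lemma}\label{lem:rank}
For any finite-dimensional $\F_2$-spaces $W_i$ and any subspace $U\subseteq\bigoplus_{i\in\Omega}W_i$,
\[
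\dim U\le\Big(1-\frac1u\Big)\sum_{i}h(i)+\frac1u\sum_i h\big(i\mid J(i)\big).
\]
\end{lemma}
\begin{pf}
Replace $W_i$ by the projection of $U$, so that $\dim W_i=h(i)$. Put $f_i=h(i)-h(i\mid J(i))$. There are $f_i$ independent functionals on $W_i$ that annihilate $v_i$ whenever $v\in U$ vanishes on $J(i)$. On $U$, each of them equals a linear functional of the blocks in $J(i)$.

These relations form a block matrix $Q=(Q_{ij})$, with $Q_{ij}$ of size $f_i\times h(j)$, such that
\[
U\subseteq\ker Q,\qquad \rank Q_{ii}=f_i,\qquad Q_{ij}=0\ \text{ if }|i\cap j|=1 .
\]
For $1\le a\le u$, obtain $Q^{(a)}$ from $Q$ by zeroing every block row and block column whose index does not contain $a$. Then $\rank Q^{(a)}\le\rank Q$. The $(i,j)$ block of $\sum_aQ^{(a)}$ is $|i\cap j|\,Q_{ij}$. Over $\F_2$ this equals $Q_{ii}$ for $i=j$ and is zero otherwise. Hence $\sum_if_i\le u\rank Q$. The lemma follows from $\dim U\le\sum_ih(i)-\rank Q$.
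\end{pf}

For a subspace $U\subseteq V_0$ and a test $\theta=(x,r)$, write $h_U(\theta)=h(x\mid J(\theta))$. This number lies between $0$ and $\ell$.

\begin{lemma}\label{lem:tensor}
If $U\subseteq V_0$ is a subspace with $\dim U\ge\eps k$, then $h_U(\theta)\ge\gamma\ell$ for at least a fraction $\gamma$ of all tests.
\end{lemma}
\begin{pf}
We first show, by induction on $s$, that every subspace $U\subseteq(\F_2^\ell)^{\Omega^s}$ satisfies
\begin{equation}\label{eq:tensor}
\dim U\le\Big(1-\frac1u\Big)^s\ell N^s+\frac1u\sum_\theta h_U(\theta).
\end{equation}
For $s=0$ this says $\dim U\le\ell$. For $s\ge1$, apply Lemma~\ref{lem:rank} with the slices $P_i=\{x:x_1=i\}$ as summands. A vector that vanishes on all slices $P_j$ with $j\in J(i)$ vanishes on $J(x,1)$ for every $x\in P_i$. Therefore
\[
h\Big(P_i\ \Big|\ \bigcup\nolimits_{j\in J(i)}P_j\Big)\le\sum_{x\in P_i}h_U(x,1).
\]
A test $(x,r)$ with $r\ge2$ lies within one slice. So the induction hypothesis, applied to the projection of $U$ onto $P_i$, gives
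\[
h(P_i)\le\Big(1-\frac1u\Big)^{s-1}\ell N^{s-1}+\frac1u\sum_{x\in P_i}\sum_{r\ge2}h_U(x,r).
\]
Substituting these two bounds proves~\eqref{eq:tensor}.

There are $sN^s$ tests. If $\dim U\ge\eps k$, then~\eqref{eq:s} and~\eqref{eq:tensor} show that the average of $h_U(\theta)$ is at least $\eps\ell u/(2s)\ge2\gamma\ell$. Since $h_U(\theta)\le\ell$, the claim follows.
\end{pf}

In particular, every such $U$ contains a vector that fails a test, so $U\not\subseteq A+A$.

\subsection{Random Linear Constraints}\label{sec:local}
We will need one codeword that leaves $A+A$ in almost all of its nonzero columns at once. The next lemma achieves this for one column by imposing a few linear constraints, chosen {\it without knowledge of $U$}.

\begin{lemma}\label{lem:local}
There is a random subspace $\Lambda\subseteq V_0$, always of codimension at most $\eps^2k$, with the following property. For every fixed subspace $U\subseteq V_0$ with $\dim U\ge2\eps k$, if we draw $\Lambda$ and then draw $v$ uniformly from $U\cap\Lambda$, then $\Pr(v\in A+A)\le\eps$.
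\end{lemma}
\begin{pf}
Draw independent uniform tests $\theta_1,\dots,\theta_{gL}$. Let $\Lambda_j$ consist of the vectors that vanish on $J(\theta_1)\cup\dots\cup J(\theta_j)$. Put $\Lambda=\Lambda_{gb}$, where $b$ is independent and uniform on $\{1,\dots,L\}$. By~\eqref{eq:u}, each $\Lambda_j$ has codimension at most $gLN\ell\le\eps^2k$. Hence each $U_j=U\cap\Lambda_j$ has dimension at least $\eps k$.

For $i\le j$, call $\theta_i$ {\it alive at time $j$} if $h_{U_j}(\theta_i)\ge\gamma\ell$. The spaces $U_j$ decrease, so a dead test stays dead. Since $U_j$ is symmetric in $\theta_1,\dots,\theta_j$, the probability $\pi_j$ that $\theta_i$ is alive at time $j$ is the same for all $i\le j$. It follows that $\pi_1\ge\pi_2\ge\cdots$ and
\[
\Pr(\theta_i\text{ is alive at time }i\text{ and dead at time }j)=\pi_i-\pi_j .
\]
Also $h_{U_i}(\theta_i)=h_{U_{i-1}}(\theta_i)$. So by Lemma~\ref{lem:tensor}, whatever the earlier tests are, $\theta_i$ is alive at time $i$ with probability at least $\gamma$.

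Fix $b$, and consider the $g$ tests with $g(b-1)<i\le gb$. If none is alive at time $gb$, then either none was alive when drawn, or one was alive and has died. The probability of this is at most
\[
(1-\gamma)^g+g\big(\pi_{g(b-1)+1}-\pi_{gb}\big).
\]
The differences in parentheses sum to at most $1$ over $b$. Averaging over $b$ and using~\eqref{eq:gL}, we see that some test is alive at time $gb$ with probability at least $1-2\eps/3$.

Suppose $\theta_i=(x,r)$ is alive at that time. A uniform $v\in U_{gb}$ vanishes on $J(\theta_i)$, and $v_x$ is uniform on a space of dimension at least $\gamma\ell$. So $v$ fails $\theta_i$ except with probability at most $2^{-\gamma\ell}\le\eps/3$. By Lemma~\ref{lem:A}, a vector that fails a test is not in $A+A$.
\end{pf}

\subsection{GV-Type Converse for Linear Codebooks}\label{sec:global}

\begin{lemma}\label{lem:global}
On the path of Section~\ref{sec:net}, every linear codebook of block length $n$ and rate $R\ge5\eps$ has a nonzero codeword of weight at most
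\[
(1+2\eps)\Big(\frac{1-R}{1-5\eps}\,n+1\Big).
\]
\end{lemma}
\begin{pf}
For $I\subseteq\{1,\dots,n\}$, let $\calX(I)$ be the space of codewords whose columns lie in $V_0$ on $I$ and are zero elsewhere. Then $\dim\calX(I)\ge k|I|-(1-R)mn$. Since $(1-3\eps)k\ge(1-5\eps)m$, the inequality
\begin{equation}\label{eq:dense}
\dim\calX(I)\ge3\eps k|I|
\end{equation}
holds whenever $|I|\ge\frac{1-R}{1-5\eps}n$. Such sets exist because $R\ge5\eps$.

Let $I$ be a smallest nonempty set satisfying~\eqref{eq:dense}, and put $\calY=\calX(I)$. Then $|I|\le\frac{1-R}{1-5\eps}n+1$. For nonempty $W\subseteq I$, the projection of $\calY$ onto the columns in $W$ has kernel $\calX(I\setminus W)$. By minimality, this kernel has dimension at most $3\eps k|I\setminus W|$. So the image satisfies
\begin{equation}\label{eq:spread}
\dim\calY|_W\ge3\eps k|W|\qquad\text{for all }W\subseteq I .
\end{equation}

For each $c\in I$, draw an independent copy $\Lambda^{(c)}$ of the subspace in Lemma~\ref{lem:local}. Writing $X(c)$ for column $c$ of $X$, define
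\begin{align*}
\calD&=\{X\in\calY: X(c)\in\Lambda^{(c)}\text{ for all }c\in I\},\\
U_c&=\{X(c):X\in\calY,\ X(c')\in\Lambda^{(c')}\text{ for all }c'\in I\setminus\{c\}\}.
\end{align*}
The subspace $U_c$ is independent of $\Lambda^{(c)}$, and the projection of $\calD$ onto column $c$ is exactly $U_c\cap\Lambda^{(c)}$.

Let $W=\{c\in I:\dim U_c<2\eps k\}$. The codimension of $\calD$ in $\calY$ is at most $\eps^2k|I|$. By~\eqref{eq:spread},
\[
3\eps k|W|-\eps^2k|I|\le\dim\calD|_W\le2\eps k|W| .
\]
Hence $|W|\le\eps|I|$ for every outcome.

Now draw $X$ uniformly from $\calD$, so that $X(c)$ is uniform on $U_c\cap\Lambda^{(c)}$. Conditioning on the subspaces of the other columns and applying Lemma~\ref{lem:local} gives
\[
\Pr\big(c\notin W\text{ and }X(c)\in A+A\big)\le\eps .
\]
So the expected number of $c\in I$ with $X(c)\in A+A$ is at most $2\eps|I|$. Fix an outcome for which this number is at most $2\eps|I|$. Those columns have weight at most $2$. The remaining columns in $I$, of which there is at least one, have weight exactly $1$. Thus $X\neq0$ and its weight is at most $(1+2\eps)|I|$.
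\end{pf}

A good codebook has minimum distance greater than $2\lfloor\tau n\rfloor$. Letting $n\to\infty$ and using $\frac{1-5\eps}{1+2\eps}\ge1-7\eps$, we obtain
\begin{equation}\label{eq:upper}
R_\lin(p)\le\max\{5\eps,\ 1-2\tau(1-7\eps)\}\le[1-2\tau]_++7\eps .
\end{equation}

\subsection{Plotkin-Type Bounds}\label{sec:plotkin}
We return to an arbitrary network. Define
\[
\Delta=\max_\mu\ \Ex\,w(x+y),\qquad \Delta_\lin=\max_U\ \frac1{|U|}\sum_{v\in U}w(v).
\]
Here $x,y$ are independent samples from a distribution $\mu$ on $\F_2^{Cm}$, and $U$ ranges over the subspaces of $\F_2^{Cm}$.

\begin{lemma}\label{lem:plotkin}
If $2\tau>\Delta$, good codebooks have bounded size as $n\to\infty$. If $2\tau>\Delta_\lin$, the same holds for good linear codebooks.
\end{lemma}
\begin{pf}
This is Plotkin's averaging argument. Two independent uniform words of a good codebook of size $M$ have expected distance at least $(1-1/M)\,2\lfloor\tau n\rfloor$. Each column contributes at most $\Delta$ to this expectation. For a linear codebook, each column of the difference is uniform on a subspace and contributes at most $\Delta_\lin$. Comparing the two estimates bounds $M$.
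\end{pf}

\begin{lemma}\label{lem:simplex}
Let $a_1,\dots,a_k$ be affinely independent over $\F_2$. Suppose that the vectors $a_i+a_j$ with $i\ne j$ have weight $2$, and all other nonzero vectors have weight $1$. Then $\Delta\ge2(1-1/k)$ and $\Delta_\lin\le13/8$.
\end{lemma}
\begin{pf}
The uniform distribution on the $a_i$ gives the first bound.

For the second, let $\dim U=d$, and join $i\neq j$ when $a_i+a_j\in U$. The edges of a forest give linearly independent vectors. So the component sizes $n_1,n_2,\dots$ of this graph satisfy $\sum(n_i-1)\le d$, and the graph has at most $\sum\binom{n_i}2\le\binom{d+1}2$ edges. The average weight on $U$ is therefore at most
\[
1+2^{-d}\Big(\binom{d+1}2-1\Big).
\]
For $d=0,1,2,3$ this equals $0,\,1,\,3/2,\,13/8$. It decreases from $d=3$ on, because $d+1<\binom{d+1}2-1$ for $d\ge3$.
\end{pf}

\section{Achievability}\label{sec:achieve}
We now construct codes and complete the proofs of the three theorems in turn.

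\subsection{Linear GV-Type Codes}
On any network, take a linear codebook $\calX$ that is maximal subject to having no nonzero word in $\calB(d)$. For every matrix $X'\notin\calX$, the set $\calX\cup(\calX+X')$ is a larger linear codebook, so $\calX+X'$ meets $\calB(d)$. Hence
\begin{equation}\label{eq:gv}
|\calX|\ge2^{Cmn}/|\calB(d)| .
\end{equation}
On the other hand, a codebook of size $M$ that corrects $t$ flips satisfies $M\,|\calB(t)|\le2^{Cmn}$.

With $d=t$, \eqref{eq:gv} gives a linear codebook of size at least $M$ that corrects $\lfloor t/2\rfloor=\lfloor\tau n/2\rfloor$ flips. With $d=2t$ and $|\calB(2t)|\le|\calB(t)|^2$, it gives a linear codebook of size at least $M^2/2^{Cmn}$ that corrects $t$ flips. This proves Theorem~\ref{thm:base}.

\subsection{Concatenated Codes Meeting the Hamming-Type Bound}
Consider the path of Section~\ref{sec:net}, and let $\tau<1$. We use $A$ as the inner code. The outer code is a maximal subset of $A^n$ in which any two words differ in more than $t$ columns. A Hamming ball of radius $t$ in $A^n$ has at most $2^n|A|^t$ elements, so this code has at least $2^{-n}|A|^{n-t}$ words.

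Distinct elements of $A$ are at transform distance $2$. So the minimum transform distance exceeds $2t$, and the codebook is good. In decoding terms, a column hit by a single flip leaves $A$ and can be erased, while a wrong outer symbol costs the adversary two flips. Since $\log|A|\ge(1-\eps)k\ge(1-3\eps)m$, the rate is at least $(1-\tau)(1-3\eps)-1/m$. Hence, for every $\tau$,
\begin{equation}\label{eq:lower}
R(p)\ge[1-\tau]_+-4\eps .
\end{equation}

Theorem~\ref{thm:base} turns~\eqref{eq:upper} and~\eqref{eq:lower} into the two remaining bounds:
\[
R(p)\le R_\lin(p/2)\le[1-\tau]_++7\eps,\qquad R_\lin(p)\ge R(2p)\ge[1-2\tau]_+-4\eps .
\]

It remains to compare $\tau$ with $\frac ECH(p)$, where $C=1$, $E=2^m$ and $p=\tau/(m2^m)$. For $0<\tau\le1$, the estimates $p\log(1/p)\le H(p)\le p\log(e/p)$ and~\eqref{eq:l} give
\[
\tau\le EH(p)\le\tau+\frac\tau m\log\frac{em}\tau\le\tau+\frac{\log(em)}m\le\tau+\eps .
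\]
For $\tau\ge1$ and $p\le1/2$, monotonicity of $H$ gives $EH(p)\ge1$. So $[1-EH(p)]_+$ is within $\eps$ of $[1-\tau]_+$ for all $p\le1/2$. Applying this at $p$ and at $2p$, and taking $\eps=\min(\eta/8,1/10)$, proves Theorem~\ref{thm:main}.

\subsection{Codes of Small Positive Rate}
The first formula below is an instance of the generalized Plotkin threshold~\cite{WBBJ}. Both have the same short proof.

\begin{lemma}\label{lem:threshold}
On every network, $p^*=\Delta/(2Em)$ and $p^*_\lin=\Delta_\lin/(2Em)$.
\end{lemma}
\begin{pf}
Lemma~\ref{lem:plotkin} gives the upper bounds.

If $2\tau<\Delta$, draw $2^{\lfloor\alpha n\rfloor}$ words whose columns are independent samples from an optimal $\mu$. By Hoeffding's inequality, a given pair is within distance $2\tau n$ with probability at most $2^{-\delta n}$, for some $\delta>0$ independent of $n$. For $0<\alpha<\delta/2$, the union bound yields a good codebook of positive rate.

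If $2\tau<\Delta_\lin$, draw $\lfloor\alpha n\rfloor$ generators independently and uniformly from $U^n$, for an optimal $U$. Each nonempty sum of generators is uniform on $U^n$. For small $\alpha>0$, the same argument shows that with positive probability all these sums have weight greater than $2\tau n$.
\end{pf}

To prove Theorem~\ref{thm:zero}, let $x_1,\dots,x_5$ be independent samples from an optimal $\mu$, and put $\Delta_4=\Ex\,w(x_1+x_2+x_3+x_4)$. The identity
\[
x_1+x_2=(x_1+x_3+x_4+x_5)+(x_2+x_3+x_4+x_5)
\]
and the triangle inequality give $\Delta\le2\Delta_4$.

The eight subsets of $\{1,2,3,4\}$ of even size form a group under symmetric difference. The map $I\mapsto\sum_{i\in I}x_i$ is a homomorphism from this group onto a subspace $U$. So the average weight of the eight sums equals the average weight on $U$, which is at most $\Delta_\lin$. Taking expectations,
\[
\Delta_\lin\ge\frac{0+6\Delta+\Delta_4}8\ge\frac{13}{16}\,\Delta .
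\]
By Lemma~\ref{lem:threshold}, $p^*_\lin\ge\frac{13}{16}p^*$.

For tightness, fix $k\ge2$ and apply Lemma~\ref{lem:path} with $\eps=1/2$ and $m\ge\max(2k,m_0(1/2))$. Let $a_1,\dots,a_k$ be a basis of $V_0$, and take $F=\{a_i+a_j:i\ne j\}$. By Lemmas~\ref{lem:simplex} and~\ref{lem:threshold}, the resulting path has
\[
\frac{p^*_\lin}{p^*}\le\frac{13}{16}\cdot\frac k{k-1}.
\]
Taking $k$ large completes the proof of Theorem~\ref{thm:zero}.

\section{Conclusion}
We have determined the worst-case cost of linear codebooks on coherent single-sink networks with linear relays and adversarial bit-flips. The worst-case ratio of tolerable noise levels is $1/2$ at every fixed rate in $(0,1)$, and $13/16$ at the zero-rate threshold. Our extremal paths have $2^m$ edges and designed coefficients. We leave open whether the factor of two can be approached with a number of edges polynomial in $Cm$, and whether linear codebooks lose anything when the coefficients are random.

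\begin{thebibliography}{99}
\bibitem{WJ} Q.~Wang and S.~Jaggi, ``End-to-end error-correcting codes on networks with worst-case symbol errors,'' arXiv:1510.03060, 2015.
\bibitem{WJL} Q.~Wang, S.~Jaggi, and S.-Y.~R. Li, ``Binary error correcting network codes,'' arXiv:1108.2393, 2011.
\bibitem{GS} E.~M. Gabidulin and J.~Simonis, ``Metrics generated by families of subspaces,'' {\it IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{RS} G.~Riccardi and H.~Sauerbier Couv\'ee, ``Fundamental notions of projective and scale-translation-invariant metrics in coding theory,'' arXiv:2505.06388, 2025.
\bibitem{Byrne} E.~Byrne, ``Induced weights on quotient modules and an application to error correction in coherent networks,'' arXiv:1611.09616, 2016.
\bibitem{YYN} S.~Yang, R.~W. Yeung, and C.-K. Ngai, ``Refined coding bounds and code constructions for coherent network error correction,'' {\it IEEE Trans. Inf. Theory}, vol.~57, 2011.
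\bibitem{DFZ} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' {\it IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{KHEA} S.~Kim, T.~Ho, M.~Effros, and A.~S. Avestimehr, ``Network error correction with unequal link capacities,'' arXiv:1011.3870, 2010.
\bibitem{CFGLS} A.~R. Calderbank, P.~Frankl, R.~L. Graham, W.-C.~W. Li, and L.~A. Shepp, ``The Sperner capacity of linear and nonlinear codes for the cyclic triangle,'' {\it J. Algebraic Combin.}, vol.~2, pp.~31--48, 1993.
\bibitem{GR} V.~Guruswami and A.~Riazanov, ``Linear Shannon capacity of Cayley graphs,'' arXiv:2009.05685, 2020.
\bibitem{Yek} S.~Yekhanin, ``Nonlinear fixed-distance codes via real lifts of moment configurations,'' arXiv:2610.19960, 2026.
\bibitem{Hae} W.~Haemers, ``An upper bound for the Shannon capacity of a graph,'' {\it Colloq. Math. Soc. J\'anos Bolyai}, vol.~25, 1978.
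\bibitem{Alon} N.~Alon, ``The Shannon capacity of a union,'' {\it Combinatorica}, vol.~18, pp.~301--310, 1998.
\bibitem{LS} E.~Lubetzky and U.~Stav, ``Non-linear index coding outperforming the linear optimum,'' arXiv:0806.1919, 2008.
\bibitem{BC} B.~Bukh and C.~Cox, ``On a fractional version of Haemers' bound,'' {\it IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{BKL} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' arXiv:1108.2489, 2011.
\bibitem{Mon} A.~Montanari, ``Estimating random variables from random sparse observations,'' {\it Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in {\it Proc. SODA}, 2012.
\bibitem{Dav} H.~Davenport, ``Bases for finite fields,'' {\it J. London Math. Soc.}, vol.~43, pp.~21--39, 1968.
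\bibitem{WBBJ} X.~Wang, A.~J. Budkuley, A.~Bogdanov, and S.~Jaggi, ``When are large codes possible for AVCs?'' in {\it Proc. IEEE ISIT}, 2019.
\end{thebibliography}

\end{document}
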